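# The Contraction LMI for Continuous-Time Firing-Rate Networks: Exact Conservatism and Limits to Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous-time firing-rate networks with $n$ neurons that contract in a constant weighted Euclidean norm, uniformly over all monotone non-expansive activations. Gokhale, Proskurnikov, Kawano and Bullo certify this property by an LMI with a diagonal multiplier. We determine the factor by which the weights of a contracting network may have to be scaled down before that LMI accepts them. The worst-case factor is $1$ for $n\le2$ and exactly $n$ for every $n\ge3$. We then prove three limits to improvement. For $n\ge3$, sums of arbitrary static quadratic multipliers that each couple $k\le n/2$ neurons have worst-case factor exactly $n/k$. Unless $\mathsf P=\mathsf{NP}$, no sound polynomial-time test has factor $n^{1-\varepsilon}$ for any fixed $\varepsilon>0$. Unconditionally, sound LMIs of polynomial size cannot achieve a constant factor for every prescribed Euclidean norm. The last two results use weights of exponential magnitude.

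## I. Introduction

*a) Motivation:* Contractivity gives a recurrent network a unique equilibrium and quantitative robustness, so it is often imposed during training. Gokhale, Proskurnikov, Kawano and Bullo [1] show that the firing-rate network

$$\dot x=-x+\Psi(Wx+b),\qquad x\in\mathbb R^n, \tag{1}$$

contracts with rate $c$ for all activations with slopes in $[0,1]$ if some $P\succ0$ and diagonal $Q\succ0$ satisfy

$$\begin{bmatrix}-2(1-c)P&P+W^\top Q\\ P+QW&-2Q\end{bmatrix}\preceq0. \tag{2}$$

This is the most permissive of their firing-rate conditions. Their weight parameterization and both of their applications rest on it.

Condition (2) comes from the S-procedure with $n$ constraints, so it may reject networks that do contract. Such networks cannot be learned with that parameterization. We ask how much is lost, and whether a better test can recover it.

*b) Relevant literature:* The paper [1] and its extended version [2] describe (2) as sharp. They show that it recovers the optimal rates for symmetric weights found in [3]. Condition (2) implies Lyapunov diagonal stability (LDS) of $W-I$ [1, Proposition 9], while LDS does not imply Euclidean contractivity [4]. The exact condition for Euclidean contractivity is a system of $2^n$ LMIs, called total $\mathcal L$-stability in [5].

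The S-procedure is lossless for cocoercive nonlinearities, which obey a single quadratic constraint [6]. With several scalar nonlinearities it can be improved upon; see Kamenetskiy [7]. The closest quantitative result is the matrix cube theorem of Ben-Tal and Nemirovski [8], which bounds the loss by $\pi/2$ when the slope interval is dilated about its center. For slopes in $[-1,1]$, this dilation is the same as scaling $W$. For slopes in $[0,1]$ it creates negative slopes, and so does not answer our question.

Robust stability and the P-matrix property are hard to decide [9], [10], and the real structured singular value is hard to approximate [11]. In our hardness result, the stable instances also contract in a known Euclidean norm. The reduction borrows the product amplification used for maximum feasible subsystems [12], [13]. Our bound on the size of LMIs applies a theorem of Lee, Raghavendra and Steurer [14].

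*c) Contributions:* Contractivity below refers to (1), to constant Euclidean norms, and to all activations with slopes in $[0,1]$. A test has *factor* $\phi$ if it accepts $W$ whenever $\phi W$ is contracting. It is *sound* if every accepted ReLU network has at most one equilibrium for each bias. Any valid test for contractivity, in any norm, is sound.

First, we find the best factor of (2) in every dimension. For $n\ge3$, the LMI accepts every network with rate above $1-1/n$, and this threshold cannot be lowered. The examples have rank two and are not even LDS.

Second, we find the best factor for multipliers that couple $k\le n/2$ neurons at a time.

Third, we prove lower bounds for tests that need not use multipliers at all. In particular, it is NP-hard to distinguish a network with rate $1-n^{-1+\varepsilon}$ from one with two equilibria.

**Table I.** Worst-case factors.

| Test | Factor | Restrictions | Result |
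|---|---|---|---|
| LMI (2) | $1$ | $n\le2$ | Proposition 6 |
| LMI (2), or LDS | exactly $n$ | $n\ge3$ | Theorem 4 |
| $k$-local multipliers | exactly $n/k$ | $n\ge3$, $k\le n/2$ | Theorem 4 |
| Sound polynomial-time tests | not $n^{1-\varepsilon}$ | $\mathsf P\ne\mathsf{NP}$ | Theorem 10 |
| Sound polynomial-size LMIs | not constant | prescribed norm | Theorem 11 |

Section II gives the definitions and Section III two general bounds. Section IV determines the exact factors, and Section V treats arbitrary tests.

## II. Background

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_P^2=x^\top Px$, and $a_+=\max(a,0)$. The all-ones vector is $\mathbf 1$. A subscript $S$ selects the entries or rows indexed by $S$. The set $\mathcal D$ consists of the diagonal matrices with diagonal entries in $[0,1]$.

### B. Contraction theory

As in [1], an elementwise map $\Psi$ is called MONE if its slopes lie in $[0,1]$. The input and output increments of MONE maps fill the cone

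$$\Sigma_n=\{(\eta,\psi)\in\mathbb R^n\times\mathbb R^n:\ \psi_i(\eta_i-\psi_i)\ge0\ \text{for all } i\}=\{(\eta,D\eta):\eta\in\mathbb R^n,\ D\in\mathcal D\}.$$

**Definition 1 (Absolute contractivity).** The matrix $W$ is *absolutely contracting* in $\|\cdot\|_P$ with rate $c>0$ if the vector field $F$ of (1) satisfies
$$(x-x')^\top P(F(x)-F(x'))\le-c\|x-x'\|_P^2$$
for all $x,x',b$ and all MONE $\Psi$.

This is equivalent to $\gamma_P(W)\le1-c$, where

$$\gamma_P(W)=\max_{D\in\mathcal D,\ x\ne0}\frac{x^\top PDWx}{x^\top Px},\qquad \gamma_{\rm E}(W)=\inf_{P\succ0}\gamma_P(W). \tag{3}$$

**Definition 2 (Ill-posedness).** The matrix $W$ is *ill-posed* if, for some $b$, the network (1) with $\Psi=\mathrm{ReLU}$ has two distinct equilibria.

The next fact is classical in complementarity theory [15].

**Lemma 1.** If $DW$ has a real eigenvalue $\lambda\ge1$ for some $D\in\mathcal D$, then $W$ is ill-posed.

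*Proof.* Let $DWx=\lambda x$ with $x\ne0$, and put $\eta=Wx$. Then $(\eta,x)\in\Sigma_n$. For $p=(-x)_+-(\eta-x)_+$, checking the two possible signs in each coordinate gives $(p+\eta)_+=p_++x$. Hence $p_+$ and $p_++x$ are both equilibria for $b=p-Wp_+$. ∎

### C. Multipliers and matrix inequalities

**Definition 3 (Local multipliers).** A *$k$-local multiplier* is a quadratic form
$$M(\eta,\psi)=\sum_{|S|=k}M_S(\eta_S,\psi_S),$$
where each $M_S$ is an arbitrary quadratic form that is nonnegative on $\Sigma_k$.

With $\gamma=1-c$, the Lur'e criterion [1, Lemma 3] for (1) reads

$$x^\top P(\psi-\gamma x)+M(Wx,\psi)\le0\qquad\text{for all }x,\psi\in\mathbb R^n. \tag{4}$$

It implies $\gamma_P(W)\le\gamma$. Condition (2) is the case $M=\psi^\top Q(\eta-\psi)$, which is $k$-local for every $k$. Maximizing over $\psi$ turns that case into

$$(P+QW)^\top Q^{-1}(P+QW)\preceq4\gamma P. \tag{5}$$

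We define three more gains, each as an infimum over $\gamma>0$:

- $\gamma_k(W)$: (4) holds for some $P\succ0$ and some $k$-local $M$;
- $\gamma_{\rm LMI}(W)$: (5) holds for some $P\succ0$ and diagonal $Q\succ0$;
- $\gamma_{\rm LDS}(W)$: $QW+W^\top Q\preceq2\gamma Q$ for some diagonal $Q\succ0$.

Each condition persists when $\gamma$ increases, and all the gains are positively homogeneous in $W$. We have $\gamma_{\rm E}\le\gamma_k\le\gamma_{\rm LMI}$. Setting $\psi=\gamma x$ in (4) gives $\gamma_{\rm LDS}\le\gamma_{\rm LMI}$. The best factor of each test is the least $\phi$ for which its gain is always at most $\phi\,\gamma_{\rm E}$.

## III. General bounds on the gains

**Lemma 2 (Necessity up to a factor).** Let $\gamma>\gamma_P(W)$. Then, with the same $P$:

(i) inequality (5) holds with $n\gamma$ in place of $\gamma$, for some diagonal $Q\succ0$;

(ii) for $1\le k\le n$, inequality (4) holds with $n\gamma/k$ in place of $\gamma$, for some $k$-local $M$.

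*Proof.* For (i), put $\alpha_i=P^{1/2}e_i$ and $\beta_i=P^{-1/2}W^\top e_i$. Taking $D=e_ie_i^\top$ in (3) gives

$$\tfrac12\big(\|\alpha_i\|\|\beta_i\|+\alpha_i^\top\beta_i\big)\le\gamma,$$

because the left side equals $\max_{\|z\|\le1}(\alpha_i^\top z)(\beta_i^\top z)$. Choose $q_i=\|\alpha_i\|/\|\beta_i\|$ if $\beta_i\ne0$, and $q_i$ sufficiently large otherwise. In both cases $\|\alpha_i+q_i\beta_i\|^2\le4\gamma q_i$. With $Q=\operatorname{diag}(q_i)$, the left side of (5) is

$$P^{1/2}\Big(\sum_iq_i^{-1}(\alpha_i+q_i\beta_i)(\alpha_i+q_i\beta_i)^\top\Big)P^{1/2}\preceq4n\gamma P.$$

For (ii), fix $S$ with $|S|=k$. For $x\in\mathbb R^n$ and $\eta,\psi\in\mathbb R^k$, set

$$F_S=(Px)_S^\top\psi-\gamma x^\top Px,\qquad E_S=\|\eta-(Wx)_S\|^2.$$

Consider a nonzero point of the closed cone $\mathbb R^n\times\Sigma_k$ at which $E_S=0$. There $x\ne0$, and (3) with $D$ supported on $S$ gives $F_S<0$. By compactness of the unit sphere, as in Finsler's lemma, there is $\lambda>0$ such that $F_S-\lambda E_S\le0$ on the whole cone. Define

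$$M_S(\eta,\psi)=-\max_x\,(F_S-\lambda E_S).$$

The maximand is a quadratic form that is strictly concave in $x$. So $M_S$ is a quadratic form, and it is nonnegative on $\Sigma_k$. By construction,
$$(Px)_S^\top\psi_S-\gamma x^\top Px+M_S((Wx)_S,\psi_S)\le0\qquad\text{for all }x,\psi\in\mathbb R^n.$$
Average over all $S$ and multiply by $n/k$. ∎

All our examples are certified by the following bound.

**Lemma 3 (Factored weights).** Let $W=UV^\top$, where $U$ and $V$ have rows $u_i^\top$ and $v_i^\top$. Suppose that

$$\sum_i\big((u_i^\top z)(v_i^\top z)\big)_+\le h\|z\|^2\qquad\text{for all }z.$$

Then, for $\delta>0$, the matrix $P=VV^\top+\delta^2I$ satisfies $\gamma_P(W)\le h+\delta\|U\|/2$. In particular, $\gamma_{\rm E}(W)\le h$.

*Proof.* Put $z=V^\top x$, so that $\|x\|_P^2=\|z\|^2+\delta^2\|x\|^2$. For $D\in\mathcal D$,

$$x^\top PDWx=(Vz)^\top DUz+\delta^2x^\top DUz\le h\|z\|^2+\delta^2\|U\|\|x\|\|z\|.$$

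Now use $2\delta\|x\|\|z\|\le\|x\|_P^2$. ∎

## IV. Exact conservatism of the LMI

Lemma 2 treats all neurons as if they could increase the norm at the same time. In the next construction, each neuron contributes to the sum in Lemma 3 only inside a thin wedge, and at most $k$ wedges overlap. We show that $k$-local multipliers cannot exploit this.

**Theorem 4 (Exact factors).** Let $n\ge3$ and $1\le k\le n/2$. For every $\gamma\in(0,n)$ there is $W\in\mathbb R^{n\times n}$ of rank at most $k+1$ with

$$\gamma_{\rm E}(W)\le k,\qquad\gamma_k(W)\ge\gamma,\qquad\gamma_{\rm LDS}(W)\ge\gamma.$$

Consequently, with suprema over all $W\in\mathbb R^{n\times n}$ such that $\gamma_{\rm E}(W)>0$,

$$\sup\frac{\gamma_{\rm LMI}}{\gamma_{\rm E}}=\sup\frac{\gamma_{\rm LDS}}{\gamma_{\rm E}}=n,\qquad\sup\frac{\gamma_k}{\gamma_{\rm E}}=\frac nk.$$

*Proof.* The suprema follow from the first claim and Lemma 2, so we prove the first claim.

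*Step 1: construction.* The assumptions imply $k\le n-2$. The finite-difference weights $w_i=(-1)^i\binom{n-1}{i-1}$ satisfy $\sum_{i=1}^nw_ip(i)=0$ for every polynomial $p$ of degree at most $n-2$. For $\sigma>0$, define $G\in\mathbb R^{n\times k}$, with rows $g_i^\top$, and $s\in\mathbb R^n$ by

$$g_i^\top=w_i\,(1,i,\dots,i^{k-1}),\qquad s_i=\sigma w_i\,i^k.$$

Then $G^\top\mathbf 1=0$ and $s^\top\mathbf 1=0$, and any $k$ rows of $G$ are independent.

A polynomial of degree $k$ has at most $k$ roots. So for $|T|=k+1$, the distance from $s_T$ to the range of $G_T$ is positive, and it is proportional to $\sigma$. Fix $\sigma$ so large that

$$\#\{i:|g_i^\top y-s_i|<1\}\le k\qquad\text{for all }y\in\mathbb R^k. \tag{6}$$

For $\kappa\ge0$, let

$$W_\kappa=(\mathbf 1+s)(\mathbf 1-s)^\top-\kappa GG^\top. \tag{7}$$

*Step 2: contractivity.* We have $W_\kappa=UV^\top$ with $u_i=(1+s_i,-\sqrt\kappa\,g_i)$ and $v_i=(1-s_i,\sqrt\kappa\,g_i)$. For $z=(t,y)$,

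$$(u_i^\top z)(v_i^\top z)=t^2-(\sqrt\kappa\,g_i^\top y-s_it)^2.$$

Each product is at most $t^2$, and by (6) at most $k$ of them are positive. Lemma 3 gives $\gamma_{\rm E}(W_\kappa)\le k$ for every $\kappa$.

*Step 3: a limiting multiplier.* Suppose that $\gamma_k(W_\kappa)<\gamma$ or $\gamma_{\rm LDS}(W_\kappa)<\gamma$ along a sequence $\kappa\to\infty$. For each such $\kappa$ there is a nonzero $k$-local multiplier $M^\kappa$ with

$$M^\kappa(W_\kappa x,\gamma x)\le0\qquad\text{for all }x. \tag{8}$$

In the first case, set $\psi=\gamma x$ in (4), and note that (4) cannot hold with $M=0$. In the second case, take $M^\kappa=\psi^\top Q(\eta-\psi)$.

Normalize so that $\sum_S\|M_S^\kappa\|=1$, and pass to a convergent subsequence. The limits $M_S$ are nonnegative on $\Sigma_k$ and are not all zero. Let $M$ be their sum. For $x\in\ker G^\top$ and $y\in\mathbb R^k$, apply (8) to $x-\kappa^{-1}G(G^\top G)^{-1}y$ and take the limit. This gives

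$$M(W_0x+Gy,\ \gamma x)\le0\qquad\text{for all }x\in\ker G^\top,\ y\in\mathbb R^k. \tag{9}$$

*Step 4: the cross term is diagonal.* At $x=0$, (9) gives $\sum_SM_S(G_Sy,0)\le0$. Every term is nonnegative and every $G_S$ is invertible, so $M_S(\eta,0)=0$ for all $\eta$. We may therefore write

$$M_S(\eta,\psi)=\psi^\top Q_S(\eta-\psi)+\psi^\top R_S\psi$$

with $R_S$ symmetric. Taking $\eta=\psi$ shows that $R_S\succeq0$.

Next take $\psi=e_i$. The $i$th entry of $\eta-\psi$ can then be any nonnegative number, and its other entries are unrestricted. Nonnegativity of $M_S$ forces $Q_S$ to be diagonal with nonnegative entries. Padding with zeros and summing gives

$$M=\psi^\top Q(\eta-\psi)+\psi^\top R\psi,\qquad Q=\operatorname{diag}(q_i)\succeq0,\quad R\succeq0.$$

*Step 5: the cross term is scalar.* The left side of (9) is now affine in $y$, so $x^\top QG=0$ for all $x\in\ker G^\top$. Hence $QG=GA$ for some matrix $A$, that is, $q_ig_i^\top=g_i^\top A$.

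Any $k+1$ rows of $G$ satisfy a relation $\sum_ic_ig_i^\top=0$ that is unique up to scale and has all $c_i\ne0$. Multiplying it by $A$ gives $\sum_ic_iq_ig_i^\top=0$, so the $q_i$ agree on these indices. Thus $Q=qI$ with $q\ge0$.

*Step 6: contradiction.* Take $x=\mathbf 1$ and $y=0$ in (9). Since $W_0\mathbf 1=n(\mathbf 1+s)$, we obtain

$$q\gamma n(n-\gamma)+\gamma^2\,\mathbf 1^\top R\mathbf 1\le0.$$

As $\gamma<n$, this gives $q=0$, and so every $Q_S$ vanishes. Then (9) implies $x_S^\top R_Sx_S=0$ for all $S$ and all $x\in\ker G^\top$. Because $n-k\ge k$, the rows of $G$ outside $S$ span $\mathbb R^k$, so $x_S$ can be chosen freely. Hence every $R_S$ vanishes too. This contradicts Step 3, and $W_\kappa$ has the required properties for all large $\kappa$. ∎

### A. When the LMI is necessary

**Corollary 5 (Critical rate).** Let $n\ge3$.

(i) If $W$ is absolutely contracting in $\|\cdot\|_P$ with rate $c>1-1/n$, then (2) holds with the same $P$ and some positive rate.

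(ii) For every $c\in(0,1-1/n)$, some $W$ of rank at most two is absolutely contracting with rate $c$ in a Euclidean norm, although $W-I$ is not LDS and (2) is infeasible at every positive rate.

*Proof.* For (i), use Lemma 2(i) with $1-c<\gamma<1/n$. For (ii), use Theorem 4 with $k=1$ and $1/(1-c)<\gamma<n$, and divide the resulting matrix by $\gamma$. ∎

At least three neurons are needed for any loss to occur.

**Proposition 6 (Two neurons).** If $n\le2$, then $\gamma_{\rm LMI}=\gamma_{\rm E}$.

*Proof.* Lemma 2 covers $n=1$. For $n=2$, by homogeneity it suffices to show that $\gamma_P(W)<1$ implies $\gamma_{\rm LMI}(W)\le1$.

Let $H$ and $K$ be the symmetric and skew-symmetric parts of $W$. Suppose that $Z$ satisfies

$$Z-Z^\top=K,\qquad Z^\top Z\prec I-H. \tag{10}$$

In the spirit of [1, Theorem 11], put $T=I+Z$ and $P'=T^\top T+(I-H-Z^\top Z)\succ0$. Then $P'+W=2T$, so (5) holds with $P'$, $Q=I$ and $\gamma=1$. It remains to find $Z$.

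The matrices $A$ with $PA+A^\top P\succ0$ form a convex cone that is closed under inversion, and they have positive determinants. This cone contains every $I-DW$, so the principal minors of $I-W$ are positive. A positive diagonal similarity changes neither gain. After such a similarity, $W$ is symmetric, or triangular with an arbitrarily small off-diagonal entry, or

$$W=\begin{bmatrix}1-\alpha^2&w\\-w&1-\beta^2\end{bmatrix},\qquad\alpha,\beta>0.$$

In the first two cases $Z=K/2$ satisfies (10). In the third, put $A_i=I-e_ie_i^\top W$. Following the matrix pencil argument of [16],

$$0<\det(A_1+\alpha\beta A_2^{-1})=\frac\alpha\beta\big((\alpha+\beta)^2-w^2\big).$$

Hence $Z=\frac{w}{\alpha+\beta}\begin{bmatrix}0&\beta\\-\alpha&0\end{bmatrix}$ satisfies (10). ∎

**Remark 7 (Hopfield networks).** The network $\dot x=-x+W^\top\Psi(x)+b$ is absolutely contracting in $\|\cdot\|_{P^{-1}}$ with rate $c$ exactly when $\gamma_P(W)\le1-c$. By the duality in [1, Theorem 7(iii)], the continuous-time MONE Hopfield LMI has the same factors as (2).

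### B. Explicit examples

The following three-neuron example can be checked by hand. Take $G=(1,-2,1)^\top$ and $s=(-2,0,2)^\top$ in (7), and let $W=\frac12W_{1000}$. The three intervals in (6) are $(-3,-1)$, $(-\frac12,\frac12)$ and $(1,3)$. They are disjoint, so Step 2 gives $\gamma_{\rm E}(W)\le\frac12$.

At $x=\mathbf 1$ and $x=(5,0,-6)^\top$, the form $2x^\top Q(W-I)x$ takes the values
$$-5q_1+q_2+7q_3\qquad\text{and}\qquad4845q_1-6450q_3.$$
These cannot both be negative when $Q\succ0$. So $W-I$ is not LDS, and (2) fails at every positive rate.

A loss of order $n$ already occurs with polynomially bounded weights.

**Proposition 8 (Shifted cosine kernel).** Let $n\ge2$, $\theta=\pi/n$, and

$$W_{ij}=-\frac{\cos((i-j+1)\theta)}{\sin^2(\theta/2)}.$$

Then $|W_{ij}|\le n^2$, $\gamma_{\rm E}(W)\le1$ and $\gamma_{\rm LMI}(W)\ge n/2$.

*Proof.* The first bound follows from $\sin(\theta/2)\ge1/n$. We have $W=UV^\top$ with $v_i=(\cos i\theta,\sin i\theta)$ and $u_i=-v_{i+1}/\sin^2(\theta/2)$. For $z=(\cos\vartheta,\sin\vartheta)$,

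$$(u_i^\top z)(v_i^\top z)=1-\frac{\cos^2(\vartheta-(i+\frac12)\theta)}{\sin^2(\theta/2)}.$$

This is positive for at most one $i\in\{1,\dots,n\}$, so Lemma 3 gives $\gamma_{\rm E}(W)\le1$.

Since $\sum_iv_iv_i^\top=\frac n2I$, the matrix $V^\top U$, and hence $W$, has the eigenvalue $\lambda=-ne^{\mathrm i\theta}/(2\sin^2(\theta/2))$. Let $x$ be a corresponding eigenvector of $W$, and put $\mu=(\lambda+|\lambda|)/2$. Apply (4) with the diagonal multiplier to the real and imaginary parts of $(x,\mu x)$, and add. The multiplier term vanishes because $\bar\mu(\lambda-\mu)$ is purely imaginary. What remains is $\gamma\ge\operatorname{Re}\mu=n/2$. ∎

## V. Applications to verification and parameterization

### A. Encoding Boolean constraints

We now arrange the wedges so that their overlaps encode a combinatorial problem. On $\mathbb R^N$, define the *literals* $r_j(y)=y_j$ and $r_{N+j}(y)=y_j-1$ for $1\le j\le N$. A *conjunction* is a nonempty set $C\subseteq\{1,\dots,2N\}$. We write $y\models C$ if $r_j(y)=0$ for all $j\in C$.

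For a list $C_1,\dots,C_m$, possibly with repetitions, and weights $\omega\in\mathbb R^m_{\ge0}$, put

$$\operatorname{val}(\omega)=\max_{y\in\{0,1\}^N}\ \sum_{i:\,y\models C_i}\omega_i.$$

**Lemma 9 (Encoding).** In time polynomial in $N$ and $m$, one can construct a rational $P\succ0$ and a linear map $\omega\mapsto W(\omega)\in\mathbb R^{2m\times2m}$ with integer coefficients such that, for all $\omega\ge0$:

(i) $\gamma_P(W(\omega))\le2\operatorname{val}(\omega)+5N^2\|\omega\|_\infty$;

(ii) if $\operatorname{val}(\omega)\ge1$, then $W(\omega)$ is ill-posed.

*Proof. Step 1: one equation per conjunction.* Put $\tau_i=(2N)^{2i}$ and $\ell_i=\sum_{j\in C_i}\tau_i^{\,j}r_j$. Fix $y\in\mathbb R^N$, and call $i$ *accidental* if $\ell_i(y)=0$ but $y\not\models C_i$.

For an accidental $i$, the two terms of $\ell_i(y)$ with largest modulus are nonzero, and their moduli differ by a factor less than $2N$. So for some $j>j'$,

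$$\frac1{2N}<\tau_i^{\,j-j'}\,\frac{|r_j(y)|}{|r_{j'}(y)|}<2N.$$

Distinct $\tau_i$ differ by a factor of at least $(2N)^2$, so each pair $(j,j')$ serves at most one $i$. There are therefore at most $2N^2$ accidental indices. Replacing the non-Boolean entries of $y$ by zero preserves every relation $y\models C_i$. Hence

$$\sum_{i:\,\ell_i(y)=0}\omega_i\le\operatorname{val}(\omega)+2N^2\|\omega\|_\infty\qquad\text{for all }y\in\mathbb R^N. \tag{11}$$

*Step 2: approximate solutions.* Let $B$ be the largest modulus of a coefficient of the $\ell_i$, constant terms included. Put $\Lambda=((N+1)B)^{N+2}$. We claim that, for each $y$, the functions $\ell_i$ with $|\ell_i(y)|<1/\Lambda$ have a common zero.

Otherwise the constant function $1$ equals $\sum_ic_i\ell_i$, where the sum runs over at most $N+1$ linearly independent members of this family. Their coefficients are integers, so Cramer's rule gives $|c_i|\le((N+1)B)^{N+1}$. Thus $\sum_i|c_i|\le\Lambda$, and evaluating at $y$ gives the contradiction $1<1$.

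*Step 3: the network.* Write $z=(t,\xi)\in\mathbb R\times\mathbb R^N$ and $e_0=(1,0)$. Define integer vectors $a_i$ by $a_i^\top z=\Lambda t\,\ell_i(N\xi/t)$ for $t\ne0$. Give each conjunction two neurons, with

$$u_{i,\pm}=\omega_i(e_0\mp a_i),\qquad v_{i,\pm}=e_0\pm a_i.$$

Let $W(\omega)=U(\omega)V^\top$ and $P=VV^\top+\delta^2I$, where $1/\delta$ is the sum of the moduli of the entries of $U(\mathbf 1)$. All these numbers have polynomial bit length, and $\delta\|U(\omega)\|\le\|\omega\|_\infty$.

*Step 4: proof of (i).* The sum in Lemma 3 equals $2\sum_i\omega_i(t^2-(a_i^\top z)^2)_+$. A term is positive only if $t\ne0$ and $|\ell_i(N\xi/t)|<1/\Lambda$. By Step 2 and (11), the sum is at most $(2\operatorname{val}(\omega)+4N^2\|\omega\|_\infty)t^2$. Lemma 3 gives (i).

*Step 5: proof of (ii).* Let $y$ attain $\operatorname{val}(\omega)$. Let $D$ select both neurons of each conjunction satisfied by $y$. Then

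$$V^\top DU=2\sum_{i:\,y\models C_i}\omega_i\,(e_0e_0^\top-a_ia_i^\top)$$

is symmetric. The vector $z=(1,y/N)$ is orthogonal to these $a_i$ and has $\|z\|^2\le2$. Its Rayleigh quotient is therefore at least $\operatorname{val}(\omega)\ge1$. So $V^\top DU$, and hence $DW(\omega)=DUV^\top$, has a real eigenvalue at least $1$. Apply Lemma 1. ∎

### B. Polynomial-time tests

We use Zuckerman's theorem [17], which derandomizes a result of Håstad, in its gap form. For every fixed $\zeta\in(0,\frac12)$, it is NP-hard to distinguish $N$-vertex graphs with independence number at least $N^{1-\zeta}$ from those with independence number at most $N^\zeta$. Satisfiable instances are mapped to the first case.

**Theorem 10 (Hardness).** Fix $\varepsilon\in(0,1)$. Given rational $n\times n$ matrices $W$ and $P\succ0$, encoded in binary, it is NP-hard to distinguish between the following cases:

(a) $\gamma_P(W)<n^{-1+\varepsilon}$, so that $W$ is absolutely contracting in $\|\cdot\|_P$ with rate $1-n^{-1+\varepsilon}$;

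(b) $W$ is ill-posed.

Hence no sound test with factor $n^{1-\varepsilon}$ runs in polynomial time unless $\mathsf P=\mathsf{NP}$. No such test has its accepted set in $\mathsf{NP}$ unless $\mathsf{NP}=\mathsf{coNP}$.

*Proof.* Fix an integer $p\ge4/\varepsilon$ and take $\zeta=1/p$. Consider a graph with $N\ge15$ vertices and independence number $\alpha$. For each $p$-tuple of vertices, form the conjunction that requires $y_j=1$ at every vertex of the tuple and $y_j=0$ at every neighbor of such a vertex.

For Boolean $y$, let $J(y)$ be the set of vertices with value $1$ whose neighbors all have value $0$. This set is independent, and every independent set arises in this way. The satisfied tuples are exactly those in $J(y)^p$.

Give all $m=N^p$ conjunctions the weight $N^{1-p}$, so that $\operatorname{val}(\omega)=\alpha^pN^{1-p}$. Apply Lemma 9, with $n=2N^p$. If $\alpha\ge N^{1-1/p}$, then $\operatorname{val}(\omega)\ge1$ and (b) holds. If $\alpha\le N^{1/p}$, then

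$$\gamma_P(W(\omega))\le(2N+5N^2)N^{1-p}\le7N^{3-p}<\tfrac12N^{4-p}\le n^{-1+\varepsilon},$$

and (a) holds.

A sound test with factor $n^{1-\varepsilon}$ accepts in case (a) and rejects in case (b). Composed with the reduction, it accepts exactly the unsatisfiable instances. This proves the last two claims. ∎

The exponent is optimal. Given $(W,P)$, one can check in polynomial time whether $x^\top Pe_ie_i^\top Wx<\|x\|_P^2/n$ for all $i$ and all $x\ne0$. This test is sound and accepts whenever $\gamma_P(W)<1/n$.

The last claim of Theorem 10 also covers nonconvex direct parameterizations. If the weights are computed in polynomial time from parameters of polynomial bit length, then the parameters serve as an NP certificate.

### C. LMIs of polynomial size

An *LMI set of size $r$* is a set $\{W:\ F(W,\xi)\succeq0\text{ for some }\xi\}$, where $F$ is an affine map into the symmetric $r\times r$ matrices. We fix the norm and let $F$ depend on $P$ in any way. For example, with $P$ and $c$ fixed, congruence by $\operatorname{diag}(I,Q^{-1})$ makes (2) affine in $(W,Q^{-1})$.

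The *psd rank* of a nonnegative matrix $X$ is the least $r$ such that $X_{ij}=\operatorname{tr}(A_iB_j)$ for positive semidefinite $r\times r$ matrices $A_i,B_j$. We use three known results.

**(F1)** *Factorization* [18]. Given finitely many points of an LMI set of size $r$, and finitely many affine functions nonnegative on that set, the matrix of their values has psd rank at most $r+1$.

**(F2)** *Psd rank from degree* [14]. Suppose $f:\{0,1\}^\mu\to\mathbb R_{\ge0}$ is not a sum of squares of functions of degree at most $d$. Then there is $c_f>0$ such that, for $N\ge2\mu$, the matrix $[f(y_S)]$ has psd rank at least $c_f(N/\log N)^{d/2}$. Its rows are indexed by the $\mu$-subsets $S$ of $\{1,\dots,N\}$ and its columns by $y\in\{0,1\}^N$.

**(F3)** *Parity systems* [19], [20]. For every $d$ there is a system of parity equations, each involving three of $\mu$ Boolean variables, whose satisfied fraction $\varphi(y)$ never exceeds $2/3$. Moreover, some linear functional $L$ on functions of $y$ satisfies $L(1)=L(\varphi)=1$ and $L(g^2)\ge0$ whenever $\deg g\le d$.

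**Theorem 11 (No small LMI has a constant factor).** Fix $c\in(0,1)$. For infinitely many $n$ there is an $n\times n$ matrix $P_n\succ0$ with the following property. Suppose the LMI sets $\mathcal C_n$ contain no ill-posed matrix, and contain every $W$ that is absolutely contracting in $\|\cdot\|_{P_n}$ with rate $c$. Then, along these $n$, their sizes grow faster than every polynomial.

*Proof.* Choose a power of two $\nu$ with $4(2/3)^\nu\le(1-c)/2$. On $N$ variables, list every conjunction of at most $3\nu$ literals, $N^3$ times each. Let $P_n$ and $W(\cdot)$ be given by Lemma 9, so that $n=2m=O(N^{3\nu+3})$.

Fix $d\ge3\nu$, and take $\varphi$ and $L$ from (F3). For $\deg g\le d$, positivity of $L$ on $(g-L(g))^2$ gives $L(g^2)\ge L(g)^2$. Repeated squaring gives $L(\varphi^\nu)\ge1$. The function $f=1-2\varphi^\nu$ is nonnegative and has $L(f)<0$, so (F2) applies to it.

The function $\varphi^\nu$ is the average, over $\nu$-tuples of equations, of the indicator that all equations in the tuple hold. Each such indicator is a sum of indicators of distinct conjunctions with at most $3\nu$ literals. Spread the weight of each conjunction evenly over its copies. For every $\mu$-subset $S$, this gives $\omega^S\ge0$ with

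$$\sum_{i:\,y\models C_i}\omega_i^S=2\varphi(y_S)^\nu\quad\text{for all }y\in\{0,1\}^N,\qquad\|\omega^S\|_\infty\le2N^{-3}.$$

By Lemma 9(i), $\gamma_{P_n}(W(\omega^S))\le4(2/3)^\nu+10/N\le1-c$ for large $N$.

Let $r$ be the size of $\mathcal C_n$. Then $\mathcal K=\{\omega\ge0:W(\omega)\in\mathcal C_n\}$ is an LMI set of size $r+m$ that contains every $\omega^S$. By Lemma 9(ii), the affine function $1-\sum_{i:\,y\models C_i}\omega_i$ is nonnegative on $\mathcal K$ for each Boolean $y$. Its value at $\omega^S$ is $f(y_S)$. Now (F1) and (F2) give

$$r+m+1\ge c_f(N/\log N)^{d/2}$$

for all large $N$. Since $d$ is arbitrary and $\nu$ is fixed, the claim follows. ∎

## VI. Conclusion

For continuous-time networks with MONE activations, the LMI of [1] gives the optimal Euclidean contraction rate for one or two neurons. From three neurons on, it can understate the admissible scale of the weights by a factor approaching $n$, and by no more. The exact condition is therefore much less restrictive than the LMI. Yet multipliers coupling $k\le n/2$ neurons recover only a factor $k$ in the worst case, and no sound polynomial-time test lowers the exponent of $n$ unless $\mathsf P=\mathsf{NP}$.

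Three questions remain open. The first is the exact factor for $k>n/2$. The second is whether Theorems 10 and 11 hold for polynomially bounded weights, as a linear loss for (2) does by Proposition 8. The third is whether the constant factor in Theorem 11 can be replaced by $n^{1-\varepsilon}$.
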